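\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\CV}{\mathsf{CV}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Bandit Linear Optimization\\ with Undominated Actions}
\author{Claude}
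\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bandit linear optimization over an explicitly given polytope, where the unknown cost vectors are nonnegative. An action that another action beats in every coordinate is then known in advance to be suboptimal, and regret of order $\sqrt{T}$ is achievable without ever playing one. We prove that this cannot be done efficiently. Unless $\NP=\RP$, no polynomial-time learner that avoids such actions has regret $\poly(n)\,T^{a}$ for any $a<1$, where $n$ is the input length and $T$ the horizon. This holds even for a fixed cost vector and noiseless feedback, although the offline and full-information problems are easy. We then determine the price of two remedies. For a fixed cost vector and actions spanning $r$ dimensions, running time $n^{\calO(r)}\poly(T)$ suffices, and the exponent is optimal up to a constant factor under the randomized exponential time hypothesis. In polynomial time, a learner allowed $T^{c}$ dominated actions can achieve regret $\poly(n)\,T^{1-c/2}\log T$, and this exponent is optimal for every $c\in[0,1]$ unless $\NP=\RP$. We also give a classical combinatorial problem, finding a cheapest negative cycle, that is efficiently learnable with full information and $\NP$-hard to learn with bandit feedback.
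\end{abstract}

\section{Introduction}

In online linear optimization, a learner repeatedly selects an action and pays a cost that is linear in the action. A basic principle of the subject is that learning is computationally no harder than optimizing. An efficient offline algorithm yields an efficient no-regret learner under {\it full information}, where the cost vector is revealed after each round \cite{KV05}. It also does so under {\it bandit feedback}, where the learner sees only the cost that it pays \cite{AK04,MB04,HK16}. The two reductions differ in one respect. When the costs are nonnegative, the first only needs to optimize nonnegative objectives. The second also needs an exploration basis, which is found by optimizing objectives of arbitrary signs. Kakade, Kalai and Ligett \cite{KKL09} showed that an oracle for a restricted cone of objectives does not suffice for a {\it black-box} reduction with bandit feedback. Their argument hides an action inside the oracle. It therefore leaves open whether bandit feedback is really harder than full information for a linear problem whose action set is given explicitly.

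We answer this question in a setting where it has a direct meaning. Consider a service that recommends routes in a known network. Each route is described by $d$ criteria, such as time, tolls and emissions. The user weighs the criteria with unknown nonnegative weights and reports only an overall cost. The service would like never to propose a route that is worse than another route on every criterion. Such a restriction is customary in multi-objective decision making \cite{RVWD13}. Any algorithm that plays an optimal action for some plausible nonzero weight vector obeys it automatically. Examples are posterior sampling \cite{RV14} and optimism \cite{DHK08,APS11}, when the prior or the confidence set respects the signs of the weights. The restriction looks harmless: it never removes the best action, and linear programming improves any action to an undominated one. We show that it makes no-regret learning intractable, and we quantify how far it must be relaxed.

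\subsection{Bandit Optimization Framework}

An instance consists of a nonempty bounded rational polytope $\calZ=\{z\in\reals^m_+ \mid Az=h\}$ and a rational matrix $F$ such that $\calX:=F\calZ\subseteq[0,1]^d$. The points of $\calX$ are the actions. In the example above, $\calZ$ is the set of unit flows in an acyclic network, and $F$ lists the criteria of each arc. We write $n$ for the bit length of $(A,h,F)$ and $r\ge1$ for the dimension of the linear span of $\calX$.

{\bf Optimization process.} The learner receives the instance and the horizon $T$. The cost vectors $\ell_1,\ldots,\ell_T\in\reals^d_+$ are chosen in advance and satisfy $\|\ell_t\|_1\le1$. In round $t$, the learner plays $x_t\in\calX$ and observes a rational number $y_t\in[-1,1]$ whose conditional mean, given the past and $x_t$, is $\ip{\ell_t}{x_t}$. The feedback is {\it noiseless} if $y_t=\ip{\ell_t}{x_t}$. The cost is {\it fixed} if $\ell_t$ does not depend on $t$. A learner is {\it efficient} if its running time is polynomial in $n$, $T$ and the bit length of the observations.

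{\bf Decision constraints.} An action $x$ is {\it dominated} if $x'\le x$ for some $x'\in\calX\setminus\{x\}$. Its {\it domination gap} is
\begin{equation}\label{gap}
g(x):=\max_{x'\in\calX}\ \min_{i\le d}\ (x_i-x'_i)
=\min_{w\ge0,\ \|w\|_1=1}\Big(\ip{w}{x}-\min_{x'\in\calX}\ip{w}{x'}\Big)\in[0,1],
\end{equation}
where the equality is the minimax theorem. We call $x$ {\it rationalizable} if $g(x)=0$, that is, if it is optimal for some nonzero $w\ge0$. Every undominated action is rationalizable.

{\bf Regret and constraint violation.} We measure a learner by
\begin{align*}
\Reg(T)&:=\expect\sum_{t=1}^T\ip{\ell_t}{x_t}-\min_{x\in\calX}\sum_{t=1}^T\ip{\ell_t}{x},\\
\Dom(T)&:=\expect\,\big|\{t\le T \mid x_t\text{ is dominated}\}\big|,\qquad
\CV(T):=\expect\sum_{t=1}^T g(x_t).
\end{align*}
The cumulative violation $\CV(T)$ is at most $\Dom(T)$. We state upper bounds for $\Dom$ and lower bounds for $\CV$, so that each result applies to both. A learner is {\it no-regret} on a class of problems if $\Reg(T)\le p(n)T^a$ throughout the class, for some polynomial $p\ge1$ and some constant $a<1$.

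\subsection{Main Results}

Avoiding dominated actions is easy under full information. The learner runs online gradient descent \cite{Zin03} on $\calX$ and plays an undominated point below each iterate, which gives regret $\calO(\sqrt{dT})$. It is also possible under bandit feedback, in exponential time, by running the algorithm of \cite{BCK12} on the undominated vertices. Our results describe what happens when both feedback and computation are limited.

{\bf Undominated play.} Unless $\NP=\RP$, no efficient learner that plays only rationalizable actions is no-regret (Theorem~\ref{THM-hard}). For a fixed cost, regret $\calO(r^{3/2}\sqrt T\log(dT))$ is achievable with undominated actions in time $(2+d/r)^{\calO(r)}\poly(n,T)$. Neither $2^{o(d)}\poly(n,T)$ nor $f(r)\,n^{o(r)}\poly(T)$ time suffices under the randomized exponential time hypothesis (Theorem~\ref{THM-time}). The separation between the two kinds of feedback also holds for the cheapest negative cycle problem, in which every feasible solution may be played (Theorem~\ref{THM-cycle}).

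{\bf Long-term constraint.} For any $c\in[0,1]$, an efficient learner achieves $\Dom(T)\le T^c$ and regret $\calO(m^2T^{1-c/2}\log T)$ against arbitrary cost sequences (Theorem~\ref{THM-upper}). Unless $\NP=\RP$, no efficient learner with $\CV(T)\le\poly(n)\,T^c$ has a smaller regret exponent, even for a fixed cost (Theorem~\ref{THM-lower}). In particular, an efficient learner with $\sqrt T$ regret cannot keep its violation below $\poly(n)\,T^{c}$ for any $c<1$, whereas an inefficient one needs no violation at all.

The lower bounds are the main contribution. The two algorithms combine known techniques, and their role is to show that the lower bounds are tight.

\subsection{Related Work}

The closest earlier result is the black-box impossibility in \cite{KKL09}. Because of it, later work on bandits with restricted oracles assumes that an exploration basis is supplied \cite{Gar17,HHLL18}. Our lower bounds involve no oracle. The learner holds a complete description of the action set and may compute anything from it in polynomial time.

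Several hardness results are known for other online problems. Dani, Hayes and Kakade \cite{DHK08} observed that optimism with an ellipsoidal confidence set can be $\NP$-hard to implement. This concerns one algorithm, and they also gave an efficient alternative. Hardness for all algorithms is known for sleeping combinatorial problems \cite{KLP16} and for adversarial M$^\natural$-concave maximization \cite{OS24}, in both cases already under full information. Brukhim et al.\ \cite{BPDS25} constructed a reward class whose bandit problem is hard although standard offline operations on it are easy. Kosoy and Pathak \cite{KP26} separated planning from learning for robust bandits. We are not aware of an earlier complexity-theoretic separation of bandit feedback from full information for linear costs on a fixed action set.

Long-term constraints were introduced by Mahdavi, Jin and Yang \cite{MJY12} to avoid expensive projections onto a convex set, at the price of a trade-off between regret and violation. Our constraint $g(x)\le0$ is not convex, and we prove that the resulting trade-off is forced by computation.

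Our reductions build on work about enumeration. Making complementary pairs of literals the trivial minimal solutions of a problem is a device that goes back to Lawler, Lenstra and Rinnooy Kan \cite{LLR80}. The graph in Theorem~\ref{THM-cycle} is that of Khachiyan et al.\ \cite{KBBEG08} and Boros et al.\ \cite{BEGT11}, up to minor changes. These works show that it is hard to find a {\it new} minimal solution. That alone does not prevent learning, because feedback may point to such a solution, and under full information it does. We add cost vectors that make a hidden solution optimal, while the bandit feedback can be simulated without knowing it.

{\bf Notation and Terminology.} We write $[k]=\{1,\ldots,k\}$, $\one$ for the all-ones vector, $e_i$ for the coordinate vectors, and $\|x\|_H=\sqrt{x^\ts Hx}$. Inequalities between vectors are coordinatewise. Algorithms may toss coins of rational bias, which fair coins simulate with exponentially small error. Polynomial factors in the bit length of the observations are omitted from running times. The randomized exponential time hypothesis (rETH) states that, for some $s>0$, no bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $\calO(2^{sk})$.

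\section{Undominated Play}

In this section the constraint must hold in every round. We begin with the basic impossibility result.

\begin{theorem}[Hardness of rationalizable play]\label{THM-hard}
If an efficient learner plays only rationalizable actions and is no-regret, then $\NP=\RP$. If the learner is deterministic, then $\NP=\mathsf{P}$. This holds even when the cost is fixed, the feedback is noiseless, and $\calZ$ is the unit flow polytope of an acyclic series-parallel network.
\end{theorem}

The network has two criteria for each variable of a Boolean formula. Each variable has a direct route, which loads its two criteria equally. Every other route selects one literal from each clause, and is strictly dominated as soon as it selects two complementary literals. The cost vector charges one criterion per variable, according to a satisfying assignment. All direct routes then have the same cost, whatever the assignment, while the best route costs at most half as much. Hence the feedback is constant until the learner has solved the formula by itself.

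By (\ref{gap}), Theorem~\ref{THM-hard} covers every efficient algorithm that computes a nonzero vector $w_t\ge0$, in any manner, and plays a minimizer of $\ip{w_t}{x}$. Approximate posterior sampling on $\reals^d_+\setminus\{0\}$ is one example.

Next we determine how much time undominated play requires. Algorithm~\ref{alg-opt} is the optimistic algorithm of \cite{APS11} with a polyhedral confidence set, in the spirit of \cite{DHK08}, intersected with the nonnegative orthant.

\begin{algorithm}
\caption{Optimism with undominated actions}\label{alg-opt}
\begin{algorithmic}[1]
\REQUIRE Radius $\beta=\big\lceil 1+\sqrt{r\log(1+dT)+2\log T}\,\big\rceil$
\FOR{$t=1$ to $T$}
\STATE Set $V_t=I+\sum_{s<t}x_sx_s^\ts$ and $\hat\ell_t=V_t^{-1}\sum_{s<t}y_sx_s$
\STATE Compute a basis $u_1,\ldots,u_r$ of the span of $\calX$ that is orthogonal for the inner product $V_t^{-1}$ and satisfies $1\le\|u_j\|_{V_t^{-1}}\le2$
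\STATE Find $\theta_t$ minimizing $\min_{x\in\calX}\ip{\theta}{x}$ over the vertices $\theta$ of
$$\Theta_t=\big\{\theta\ge0 \;\big|\; \|\theta\|_1\le1,\ |\ip{u_j}{\theta-\hat\ell_t}|\le2\beta\ \text{ for all } j\in[r]\big\}$$
(set $\theta_t=0$ if $\Theta_t$ is empty)
\STATE Play $x_t=Fz_t$, where the vertex $z_t$ of $\calZ$ lexicographically minimizes $\big(\ip{\theta_t}{Fz},\ip{\one}{Fz}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Running time of undominated play]\label{THM-time}
Suppose that the cost is fixed.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg-opt} runs in time $(2+d/r)^{\calO(r)}\poly(n,T)$ and satisfies, for all $T\ge2$,
$$\Reg(T)=\calO\big(r^{3/2}\sqrt T\log(dT)\big)\quad\text{and}\quad\Dom(T)=0.$$
\item[(ii)] Under rETH, a no-regret learner that plays only rationalizable actions cannot run in time $2^{o(d)}\poly(n,T)$, nor in time $f(r)\,n^{o(r)}\poly(T)$ for any computable $f$. This holds even for noiseless feedback.
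\end{itemize}
\end{theorem}

Since $r\le d\le n$, the factor $(2+d/r)^{\calO(r)}$ is at most $2^{\calO(d)}$ and at most $n^{\calO(r)}$. Both exponents are therefore optimal up to constant factors.

In some combinatorial problems, minimality is part of the definition of a solution, and the same obstruction appears without any added constraint. Take a directed graph with $d$ arcs and known arc weights in $\{-1,0,1\}$. A {\it negative cycle} is a simple directed cycle of negative total weight. It models, for instance, a profitable round trip. In the {\it cheapest negative cycle} problem, the actions are the incidence vectors of the negative cycles, and $\ell_t$ assigns unknown nonnegative costs to the arcs.

\begin{theorem}[Cheapest negative cycle]\label{THM-cycle}
The cheapest negative cycle problem is solvable offline in polynomial time, and it has an efficient full-information learner with regret $\calO(\sqrt{dT})$. If it has an efficient no-regret learner under bandit feedback, then $\NP=\RP$. This holds even when the cost is fixed, the feedback is noiseless, and some negative cycle has cost zero.
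\end{theorem}

Because the optimal cost is zero, the hardness persists if the learner only has to compete with an arbitrary multiple of the optimal cost.

\section{Long-Term Constraint}

We now let the learner play $D$ dominated actions in expectation, where $D\in[T]$. Algorithm~\ref{alg-ltc} keeps its iterate in the whole polytope. In most rounds it plays an undominated action below the iterate and discards the feedback. In a fraction $D/T$ of the rounds it explores. It combines the barrier method and one-point estimator of \cite{AHR12}, the subsampling of label-efficient prediction \cite{CLS05}, and the use of a dominating action in place of the iterate \cite{KKL09}.

By linear programming, we can delete the coordinates that vanish on $\calZ$ and pass to rational coordinates on its affine hull. We may thus assume that $\calZ=\{z\in\reals^q \mid s_i(z)\ge0,\ i\in[m]\}$, where $1\le q\le m$ and the affine functions $s_i$ are positive on the nonempty interior of $\calZ$. (If $\calZ$ is a point, there is nothing to learn.) The map $F$ becomes affine. Define the barrier $\Phi(z)=-\sum_{i}\log s_i(z)$ and
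\begin{equation}\label{ftrl}
z_t=\mathop{\arg\min}_z\Big\{\eta\sum_{s<t}\ip{v_s}{z}+\Phi(z)\Big\},\qquad H_t=\nabla^2\Phi(z_t),
\end{equation}
where the $v_s$ are the estimates built by the algorithm.

\begin{algorithm}
\caption{Barrier method with a budget of dominated actions}\label{alg-ltc}
\begin{algorithmic}[1]
\REQUIRE Exploration rate $\gamma=D/T$, step size $\eta=\gamma/\big(16q\lceil\sqrt D\rceil\big)$
\FOR{$t=1$ to $T$}
\STATE Compute a rational point $\tilde z_t$ and a rational $q\times q$ matrix $M_t$ such that
$$\|\tilde z_t-z_t\|_{H_t}\le\tfrac1{2T},\qquad \tfrac1{16}H_t^{-1}\preceq M_tM_t^\ts\preceq\tfrac14H_t^{-1}$$
\STATE With probability $\gamma$, draw $j\in[q]$ and $\xi\in\{-1,1\}$ uniformly, play $x_t=F(\tilde z_t+\xi M_te_j)$, and set
$$v_t=\frac q\gamma\,y_t\,\xi\,M_t^{-\ts}e_j$$
\STATE Otherwise, play a minimizer $x_t$ of $\ip{\one}{x}$ over $\{x\in\calX \mid x\le F(\tilde z_t)\}$, and set $v_t=0$
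\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret with few dominated actions]\label{THM-upper}
Algorithm~\ref{alg-ltc} is efficient. For every cost sequence, every $T\ge3$ and every $D\in[T]$, it satisfies
$$\Reg(T)\le\frac{36\,m^2\,T\log T}{\sqrt D}\quad\text{and}\quad\Dom(T)\le D.$$
\end{theorem}

The choice $D=\lfloor T^c\rfloor$ gives the regret exponent $1-c/2$. Discarding most of the feedback may seem wasteful, but no efficient learner improves on this exponent.

\begin{theorem}[Optimality of the trade-off]\label{THM-lower}
Let $c\in[0,1]$ and $a<1-c/2$. If, for some polynomial $p$, an efficient learner guarantees
$$\Reg(T)\le p(n)\,T^a\quad\text{and}\quad\CV(T)\le p(n)\,T^c,$$
then $\NP=\RP$. This holds even when the cost is fixed, the observations lie in $\{-1,1\}$, and $\calZ$ is the unit flow polytope of an acyclic series-parallel network.
\end{theorem}

On the same instances, Algorithm~\ref{alg-opt} has regret $\poly(n)\sqrt T\log T$ and no violation. The trade-off is therefore entirely computational. The proof uses cost vectors of small norm. If one insists on $\|\ell\|_1=1$, the remaining weight can be placed on an extra criterion that is identically zero, and the theorem then holds with $\Dom$ in place of $\CV$.

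\section{Conclusions}

We have shown that, unless $\NP=\RP$, bandit feedback is computationally harder than full information for explicit linear problems with nonnegative costs. Dominated actions are not needed for $\sqrt T$ regret, but an efficient learner cannot do without them. We determined the running time needed to avoid them for a fixed cost, and the optimal regret exponent for each violation exponent. Our hard routing instances let many arcs share a criterion. The reductions do not address simple paths with a separate unknown cost on each arc, and we have not optimized the polynomial factor in Theorem~\ref{THM-upper}.

\begin{appendices}

\section{Proof of Theorem \ref{THM-hard}}
\subsection{Key lemmas}

One construction serves for Theorems \ref{THM-hard}, \ref{THM-time} and \ref{THM-lower}. Let $d=kN$, and index the coordinates by pairs $(i,v)\in[k]\times[N]$. Let $\one_i$ be the indicator vector of the block $\{i\}\times[N]$. For $b\in\reals^d$, let $\sigma_i(b)$ be the smallest minimizer of $v\mapsto b_{iv}$, and set
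$$\sigma(b)=(\sigma_1(b),\ldots,\sigma_k(b)),\qquad \mu(b)=\sum_{i=1}^k\min_{v}b_{iv}.$$
Let $\kappa\in(0,1/2]$ be rational. Let $\calB=\{F_0u \mid u\ge0,\ A_0u=h_0\}\subseteq[0,1/2]^d$ be the image of a nonempty bounded rational polytope. We say that $(\calB,\kappa)$ {\it encodes} a set $S\subseteq[N]^k$ if:
\begin{itemize}
\item[(E1)] for every $\sigma\in S$, some $b\in\calB$ has $b_{i\sigma_i}=0$ for all $i\in[k]$;
\item[(E2)] $\sigma(b)\in S$ for every $b\in\calB$ with $\mu(b)<\kappa$.
\end{itemize}
Given such a pair, set $\varepsilon=\kappa/(2k)$ and
\begin{equation}\label{instance}
\calP=\conv\{\kappa\one_1,\ldots,\kappa\one_k\},\qquad
\calX=\conv\big(\calP\cup(\calB+\varepsilon\one)\big)\subseteq[0,1]^d.
\end{equation}
This is an instance of polynomial size. Indeed, $\calX$ is the image of
$$\calZ=\Big\{(\rho,\lambda,u)\ge0 \;\Big|\; \lambda+\sum_{i=1}^k\rho_i=1,\ A_0u=\lambda h_0\Big\}$$
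under $(\rho,\lambda,u)\mapsto\kappa\sum_i\rho_i\one_i+\lambda\varepsilon\one+F_0u$. Note that $\lambda=0$ forces $u=0$, by boundedness.

For $\tau\in[N]^k$, define the cost vector $\theta^\tau=\frac1k\sum_ie_{(i,\tau_i)}$. It has $\|\theta^\tau\|_1=1$, and
\begin{equation}\label{flat}
\ip{\theta^\tau}{x}=\kappa/k=2\varepsilon\qquad\text{for all }x\in\calP\text{ and all }\tau\in[N]^k.
\end{equation}
The first lemma shows that an action either yields an element of $S$, or is suboptimal and carries information only to the extent that it is dominated.

\begin{lemma}[Decoding]\label{LEM-decode}
Let $(\calB,\kappa)$ encode $S$.
\begin{itemize}
\item[(i)] If $\sigma\in S$, then $\min_{x\in\calX}\ip{\theta^\sigma}{x}\le\varepsilon$.
\item[(ii)] There is a deterministic polynomial-time procedure that, given a rational $x\in\calX$, either outputs an element of $S$ or fails. If it fails, then for all $\tau\in[N]^k$,
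\begin{equation}\label{sandwich}
2\varepsilon\le\ip{\theta^\tau}{x}\le2\varepsilon+\min\{1,\,g(x)/\varepsilon\}.
\end{equation}
\end{itemize}
\end{lemma}
\noindent{\em Proof.}
For (i), take $x=b+\varepsilon\one$ with $b$ as in (E1).

For (ii), find a preimage of $x$ in $\calZ$ by linear programming. It gives a decomposition
$$x=(1-\lambda)x^0+\lambda(b+\varepsilon\one),\qquad x^0\in\calP,\quad b\in\calB,\quad\lambda\in[0,1].$$
If $\lambda>0$ and $\mu(b)<\kappa$, output $\sigma(b)$, which lies in $S$ by (E2). Otherwise, fail.

If $\lambda=0$, then (\ref{sandwich}) follows from (\ref{flat}). Suppose instead that $\mu(b)\ge\kappa$, and write $\mu_i=\min_vb_{iv}\ge0$. Then
$$b\ \ge\ \sum_{i=1}^k\mu_i\one_i\ \ge\ \sum_{i=1}^k\frac{\mu_i}{\mu(b)}\,\kappa\one_i\ \in\ \calP .$$
Hence $x\ge x'+\lambda\varepsilon\one$ for some $x'\in\calP$. This gives $g(x)\ge\lambda\varepsilon$ and, by (\ref{flat}), $\ip{\theta^\tau}{x}\ge2\varepsilon$. Finally, the decomposition gives $\ip{\theta^\tau}{x}\le2\varepsilon+\lambda$, and we have $\lambda\le\min\{1,g(x)/\varepsilon\}$.
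\hfill$\square$

\medskip
We call $x$ {\it revealing} if the procedure succeeds on it. The second lemma turns a learner into a search algorithm for $S$.

\begin{lemma}[Simulation]\label{LEM-simulate}
Let $(\calB,\kappa)$ encode $S$. Suppose that, on the instance (\ref{instance}) with any fixed cost $\theta^\tau$ and noiseless feedback, a learner plays only rationalizable actions and has $\Reg(T)<\varepsilon T/2$. Run this learner with the constant feedback $2\varepsilon$, and stop at its first revealing action or after $T$ rounds. Then, for every $\tau$, this run is an initial part of the true run under $\theta^\tau$. If $S\neq\emptyset$, it produces a revealing action with probability greater than $1/2$.
\end{lemma}
\noindent{\em Proof.}
Couple the simulated run and the true run under $\theta^\tau$ by using the same random bits. Suppose that they agree before round $t$. They then play the same action $x_t$, and $g(x_t)=0$. If $x_t$ is not revealing, (\ref{sandwich}) gives $\ip{\theta^\tau}{x_t}=2\varepsilon$, so the feedback also agrees. The first claim follows by induction.

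Now take $\tau\in S$. Since the cost is fixed, the regret of each round is nonnegative. By Lemma~\ref{LEM-decode}, it is at least $\varepsilon$ whenever the action is not revealing. Therefore
$$\varepsilon T\cdot\prob(\text{no action is revealing})\le\Reg(T)<\varepsilon T/2,$$
which proves the second claim.
\hfill$\square$

\begin{lemma}[Encoding satisfiability]\label{LEM-sat}
Let $\varphi$ be a 3-CNF formula with $k$ variables and $J\ge1$ clauses. In polynomial time one can construct a pair $(\calB,\kappa)$, with $N=2$ and $\kappa=1/(2J)$, that encodes the satisfying assignments of $\varphi$. The set $\calX$ in (\ref{instance}) is a linear image of the unit flow polytope of an acyclic series-parallel network of size $\calO(k+J)$.
\end{lemma}
\noindent{\em Proof.}
Identify $[2]$ with the two truth values. To a literal on variable $i$, attach the vector $\kappa e_{(i,v)}$, where $v$ is the value that makes the literal {\it false}. For each clause, take the convex hull of the vectors of its literals. Let $\calB$ be the Minkowski sum of these $J$ sets. Then $\calB\subseteq[0,1/2]^d$.

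If $\sigma$ satisfies $\varphi$, choose a true literal in each clause. The sum of their vectors vanishes on every coordinate $(i,\sigma_i)$, which proves (E1). If $\sigma$ falsifies a clause, then this clause alone contributes $\kappa$ to $\sum_ib_{i\sigma_i}$, for every $b\in\calB$. For $\sigma=\sigma(b)$ this sum equals $\mu(b)$, which proves (E2).

The network has $k$ arcs from the source to the sink, carrying the vectors $\kappa\one_i$. In parallel with them it has one chain. The chain consists of an arc carrying $\varepsilon\one$, followed by one bundle of parallel arcs per clause, carrying the vectors of the literals of that clause. The images of the unit flows are exactly the points of $\calX$.
\hfill$\square$

\subsection{Proof of the theorem}

Suppose that the learner has regret at most $p(n)T^a$ with $a<1$. Given $\varphi$, build the instance of Lemma~\ref{LEM-sat}, for which $\varepsilon=1/(4kJ)$. Choose an integer
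\begin{equation}\label{horizon}
T>\big(2p(n)/\varepsilon\big)^{1/(1-a)}
\end{equation}
of polynomial magnitude, and run the simulation of Lemma~\ref{LEM-simulate}. It takes polynomial time, since it is part of a true run. Accept if a revealing action occurs. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability greater than $1/2$. Hence $\NP=\RP$. If the learner is deterministic, so is the whole procedure, and $\NP=\mathsf{P}$.

\section{Proof of Theorem \ref{THM-time}}
\subsection{Key lemma}

\begin{lemma}[Encoding cliques]\label{LEM-clique}
Let $G$ be a graph on $[N]$ with $N\ge3$, and let $2\le k\le N$. In time polynomial in $N$ one can construct a pair $(\calB,\kappa)$, with $\kappa=1/(2N^2)$, that encodes the ordered $k$-cliques of $G$. The instance (\ref{instance}) has $r\le3k$.
\end{lemma}
\noindent{\em Proof.}
Call a pair $(v,v')$ {\it forbidden} if $v$ and $v'$ are equal or nonadjacent. Let $\calB$ consist of the vectors
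$$b_{iv}=\kappa\sum_{u\in[N]}\pi_i(u)\,(v-u)^2,$$
where $\pi_1,\ldots,\pi_k$ are probability distributions on $[N]$, subject to the linear constraints
\begin{equation}\label{forbidden}
b_{iv}+b_{jv'}\ge\kappa\qquad\text{for all }i\ne j\text{ and all forbidden }(v,v').
\end{equation}
Clearly $\calB\subseteq[0,1/2]^d$. It is nonempty, because uniform distributions give $b_{iv}\ge\kappa(N^2-1)/12\ge2\kappa/3$.

Let $\sigma$ be a clique, and let $\pi_i$ be the point mass at $\sigma_i$. Then $b_{i\sigma_i}=0$, and $b_{iv}\ge\kappa$ for $v\ne\sigma_i$. No pair $(\sigma_i,\sigma_j)$ with $i\ne j$ is forbidden, so (\ref{forbidden}) holds. This proves (E1).

If $\mu(b)<\kappa$ and $\sigma=\sigma(b)$, then $b_{i\sigma_i}+b_{j\sigma_j}<\kappa$ for all $i\ne j$. By (\ref{forbidden}), $\sigma$ is a clique. This proves (E2).

Finally, on each of the $k$ blocks, every $x\in\calX$ is a polynomial in $v$ of degree at most two. Hence $r\le3k$.
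\hfill$\square$

\subsection{Proof of the theorem}

We first prove (ii). The instance of Lemma~\ref{LEM-sat} has $d=2k$. After repeated clauses are removed, $n$ and the horizon (\ref{horizon}) are polynomial in $k$. By Lemma~\ref{LEM-simulate}, a learner running in time $2^{o(d)}\poly(n,T)$ would decide 3-SAT in randomized time $2^{o(k)}$, contrary to rETH.

In the instance of Lemma~\ref{LEM-clique}, both $n$ and $1/\varepsilon=4kN^2$ are bounded by polynomials in $N$ that do not depend on $k$. So is the horizon (\ref{horizon}). A learner running in time $f(r)\,n^{o(r)}\poly(T)$ would thus decide $k$-Clique in randomized time $f'(k)N^{o(k)}$ for some computable $f'$. Chen et al.\ \cite{CHKX06} show, by a deterministic reduction, that such a running time for $k$-Clique gives a subexponential algorithm for 3-SAT. This again contradicts rETH.

We turn to (i). If $x'\in\calX$ dominated $x_t$, we would have $\ip{\theta_t}{x'}\le\ip{\theta_t}{x_t}$ and $\ip{\one}{x'}<\ip{\one}{x_t}$, contradicting the choice of $x_t$. Hence $\Dom(T)=0$.

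Each $x_t$ is the image of a vertex, so it has $\poly(n)$ bits. The basis $u_1,\ldots,u_r$ is obtained by Gram--Schmidt orthogonalization and scaling by powers of two. With slack variables, $\Theta_t$ is described by $2r+1$ equations in $d+2r+1$ nonnegative variables. Its vertices are found by examining
$$\binom{d+2r+1}{2r+1}\le\Big(e+\frac{ed}{2r+1}\Big)^{2r+1}=(2+d/r)^{\calO(r)}$$
bases, and each vertex requires one linear program. This proves the bound on the running time.

For the regret, let $\ell$ be the fixed cost vector. The noise is conditionally $1$-sub-Gaussian, and $\|\ell\|_2\le1$. We use Theorem~2 and Lemma~11 of \cite{APS11}. The first states that, with probability at least $1-1/T$,
$$\|\hat\ell_t-\ell\|_{V_t}\le1+\sqrt{\log\det V_t+2\log T}\qquad\text{for all }t.$$
The second states that $\sum_{t\le T}\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2\log\det V_{T+1}$. For $t\le T+1$, the matrix $V_t-I$ has rank at most $r$ and trace at most $dT$, so $\log\det V_t\le r\log(1+dT)$.

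On the event above, $\ell\in\Theta_t$ by the Cauchy--Schwarz inequality. The function $\theta\mapsto\min_{x\in\calX}\ip{\theta}{x}$ is concave, so it attains its minimum over $\Theta_t$ at a vertex. Therefore $\ip{\theta_t}{x_t}\le\min_{x\in\calX}\ip{\ell}{x}$. Write $x_t=\sum_j\alpha_ju_j$. By orthogonality, $\|\alpha\|_2\le\|x_t\|_{V_t^{-1}}$, and so
$$\ip{\ell}{x_t}-\min_{x\in\calX}\ip{\ell}{x}\le\ip{\ell-\theta_t}{x_t}\le4\beta\|\alpha\|_1\le4\beta\sqrt r\,\|x_t\|_{V_t^{-1}}.$$
The left-hand side is also at most $1$. Summing over $t$, applying the Cauchy--Schwarz inequality, and adding the contribution of the failure event gives
$$\Reg(T)\le1+4\beta r\sqrt{2T\log(1+dT)},$$
which is the stated bound.

\section{Proof of Theorem \ref{THM-cycle}}
\subsection{Key lemma}

The following graph and lemma are essentially those of \cite{KBBEG08,BEGT11}. We include the proof for completeness.

Let $\varphi$ be a 3-CNF formula with $k$ variables, $J$ clauses and $L$ literal occurrences. Create vertices $w_0,\ldots,w_{k+J}$, and two vertices $a_o,b_o$ for each occurrence $o$. Add the following arcs.
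\begin{itemize}
\item For each occurrence $o$, add $a_o\to b_o$ with weight $-1$ and $b_o\to a_o$ with weight $0$. These two arcs form a {\it short cycle}.
\item For each variable $i$ and each truth value, add a {\it track} from $w_{i-1}$ to $w_i$. It visits a new private vertex, and then traverses the arcs $a_o\to b_o$ of all occurrences that this value makes false, one after another. A connecting arc of the track has weight $1$ if it enters some $a_o$, and weight $0$ otherwise.
\item For each occurrence $o$ in clause $j$, add $w_{k+j-1}\to b_o$ and $a_o\to w_{k+j}$ with weight $0$.
\item Add the {\it closing arc} $w_{k+J}\to w_0$ with weight $-1$.
\end{itemize}

\begin{lemma}[Negative cycles]\label{LEM-cycle}
Every negative cycle that is not short traverses one full track for each variable, and the corresponding assignment satisfies $\varphi$.
\end{lemma}
\noindent{\em Proof.}
Let $C$ be such a cycle. If $C$ uses $a_o\to b_o$, it enters $a_o$ by the track arc of weight $1$, since it is not short. So the weight of $C$ equals the number of its arcs of weight $1$ that are not followed by the corresponding arc $a_o\to b_o$, minus one if $C$ uses the closing arc. As this weight is negative, $C$ uses the closing arc, and every track arc of $C$ into some $a_o$ is followed by $a_o\to b_o$. The cycle cannot then return from $b_o$ to $a_o$. Thus, once $C$ takes a connecting arc of a track, it follows that track to its end.

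Starting from $w_0$, the cycle therefore traverses one track per variable and visits $w_1,\ldots,w_k$. Suppose that it has reached $w_{k+j-1}$, where $j\in[J]$. It moves to an unvisited vertex $b_o$ with $o$ in clause $j$. This vertex is not on a chosen track, so $o$ is true under the assignment. Taking the track arc out of $b_o$ would lead back to one of $w_1,\ldots,w_k$. Hence $C$ continues to $a_o$ and then to $w_{k+j}$. By induction, every clause is satisfied.
\hfill$\square$

\subsection{Proof of the theorem}

Consider an arbitrary instance with $\nu$ vertices. A cheapest closed walk with negative weight and at most $\nu$ arcs is found by dynamic programming over endpoints, length and weight. It splits into simple cycles, at least one of which is negative. Since the costs are nonnegative, that cycle costs no more than the walk. It is optimal, because every negative cycle is itself such a walk.

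Follow-the-perturbed-leader with uniform nonnegative perturbations calls this procedure only on nonnegative vectors. By \cite[Theorem 1.1]{KV05}, its regret is at most $2\sqrt{dT}$ when the action set has $\ell_1$-diameter at most $d$, the costs of the actions lie in $[0,1]$, and $\|\ell_t\|_1\le1$.

For the lower bound, let $\sigma$ satisfy $\varphi$. For each occurrence $o$, put cost $1/L$ on $a_o\to b_o$ if $o$ is true under $\sigma$, and on $b_o\to a_o$ if it is false. All other costs are zero. Every short cycle costs $1/L$, whatever $\sigma$ is. Consider the cycle that follows the tracks of $\sigma$, passes through one true occurrence per clause, and takes the closing arc. It is simple, and it has weight $-1$ and cost $0$.

Given a learner with regret at most $p(n)T^a$, choose $T$ of polynomial magnitude such that $p(n)T^a<T/(2L)$. Run the learner with the constant feedback $1/L$, within its polynomial time bound. Accept if it plays a negative cycle that is not short. By Lemma~\ref{LEM-cycle}, an unsatisfiable formula is never accepted. For a satisfiable formula, the run agrees until acceptance with the true run under the costs above. A true run that plays only short cycles has regret $T/L$, and every run has nonnegative regret. Hence we accept with probability greater than $1/2$, and $\NP=\RP$.

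\section{Proof of Theorem \ref{THM-upper}}
\subsection{Key lemma}

The function $\Phi$ is a self-concordant barrier for $\calZ$. We use the following published result.

\begin{lemma}[Barrier regularization \cite{AHR12}]\label{LEM-barrier}
Let $z_t$ and $H_t$ be given by (\ref{ftrl}), and suppose that $\eta\|v_t\|_{H_t^{-1}}\le1/4$ for all $t$. Then $\|z_{t+1}-z_t\|_{H_t}\le1/2$ and, for every $u$ in the interior of $\calZ$,
$$\sum_{t=1}^T\ip{v_t}{z_t-u}\le2\eta\sum_{t=1}^T\|v_t\|^2_{H_t^{-1}}+\frac{\Phi(u)-\Phi(z_1)}{\eta}.$$
\end{lemma}

\subsection{Proof of the theorem}

By the definition of $\Phi$,
\begin{equation}\label{dikin}
\|z-z_t\|^2_{H_t}=\sum_{i=1}^m\Big(\frac{s_i(z)}{s_i(z_t)}-1\Big)^2 .
\end{equation}
In particular, $\|z-z_t\|_{H_t}\le1$ implies $z\in\calZ$. The conditions on $M_t$ give
$$\|M_te_j\|_{H_t}\le1/2\quad\text{and}\quad\|M_t^{-\ts}e_j\|_{H_t^{-1}}\le4.$$
Hence $\tilde z_t$ and $\tilde z_t\pm M_te_j$ lie in $\calZ$, and all actions are feasible. The action in a round without exploration is undominated, so $\Dom(T)\le\gamma T=D$.

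Let $f_t(z)=\ip{\ell_t}{F(z)}$. This function is affine and maps $\calZ$ into $[0,1]$. Write $\expect_t$ for the expectation given the first $t-1$ rounds. Exploration is symmetric about $\tilde z_t$, and in the other rounds $x_t\le F(\tilde z_t)$. Since $\ell_t\ge0$,
\begin{equation}\label{played}
\expect_t\ip{\ell_t}{x_t}\le f_t(\tilde z_t)\le f_t(z_t)+1/T,
\end{equation}
where the last step uses $z_t+T(\tilde z_t-z_t)\in\calZ$. Averaging over $\xi$ and $j$ gives
$$\expect_t[v_t]=M_t^{-\ts}\sum_{j=1}^q\ip{\nabla f_t}{M_te_j}\,e_j=\nabla f_t .$$
Moreover, $\|v_t\|_{H_t^{-1}}\le4q/\gamma$ and $\expect_t\|v_t\|^2_{H_t^{-1}}\le16q^2/\gamma$. Since $\eta\le\gamma/(16q)$, Lemma~\ref{LEM-barrier} applies.

Let $z^\star$ minimize $\sum_tf_t$ over $\calZ$, and set $u=(1-1/T)z^\star+z_1/T$. Then $\sum_tf_t(u)\le\sum_tf_t(z^\star)+1$. Also $s_i(u)\ge s_i(z_1)/T$, so $\Phi(u)-\Phi(z_1)\le m\log T$. Taking expectations in Lemma~\ref{LEM-barrier} and using (\ref{played}), we obtain
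\begin{align*}
\Reg(T)&\le\frac{32\eta q^2T}{\gamma}+\frac{m\log T}{\eta}+2\\
&\le\big(2q+32qm\log T+2\big)\frac{T}{\sqrt D}\ \le\ \frac{36\,m^2\,T\log T}{\sqrt D}.
\end{align*}

It remains to bound the running time. The slacks at the analytic center $z_1$ are at least $2^{-\poly(n)}$. By Lemma~\ref{LEM-barrier} and (\ref{dikin}), each slack at most halves in a round. The eigenvalues of $H_t$ therefore lie between $2^{-\poly(n,T)}$ and $2^{\poly(n,T)}$. So $\tilde z_t$ and $M_t$ can be chosen with $\poly(n,T)$ bits. They are computed in polynomial time by convex minimization and approximate Cholesky factorization. The remaining steps are rational arithmetic and linear programming.

\section{Proof of Theorem \ref{THM-lower}}

Given a formula $\varphi$, build the instance of Lemma~\ref{LEM-sat}. Write $p=p(n)$, which we may take to be at least $1$. Since $2a+c<2$, we can choose $T$ of polynomial magnitude such that
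\begin{equation}\label{choiceT}
128\,(p/\varepsilon)^3\,T^{2a+c-2}\le1/8 .
\end{equation}
Choose a rational number $\delta$ of polynomial bit length with
$$4\,(p/\varepsilon)\,T^{a-1}\le\delta\le8\,(p/\varepsilon)\,T^{a-1}.$$
By (\ref{choiceT}), we have $\delta\le1/4$.

For an assignment $\tau$, consider the environment with fixed cost $\delta\theta^\tau$ and observations in $\{-1,1\}$. Stop the interaction as soon as the learner plays a revealing action, before that action receives feedback. Let $\prob_\tau$ be the law of the stopped interaction, including the random bits of the learner. Let $E$ be the event that a revealing action is played.

Our algorithm for 3-SAT fixes an arbitrary assignment $\tau$, simulates $\prob_\tau$, and accepts if $E$ occurs. It runs in polynomial time and never accepts an unsatisfiable formula. Suppose now that $\sigma$ satisfies $\varphi$. We show that $\prob_\tau(E)\ge1/2$.

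We first use the regret bound under $\sigma$. The regret of each round is nonnegative. By Lemma~\ref{LEM-decode}, it is at least $\delta\varepsilon$ when the action is not revealing. Hence $\delta\varepsilon T\,(1-\prob_\sigma(E))\le pT^a$, which gives
\begin{equation}\label{planted}
\prob_\sigma(E)\ge3/4 .
\end{equation}

We next use the violation bound under $\tau$. Consider two distributions on $\{-1,1\}$ with means $u,v\in[0,1/4]$. Their Kullback--Leibler divergence is at most their $\chi^2$-divergence, which equals $(u-v)^2/(1-v^2)\le2(u-v)^2$. For an action $x$ that is not revealing, (\ref{sandwich}) gives
$$\ip{\delta\theta^\tau-\delta\theta^\sigma}{x}^2\le\delta^2\min\{1,g(x)/\varepsilon\}^2\le\delta^2g(x)/\varepsilon .$$
Only such actions receive feedback in the stopped interaction. The chain rule and the nonnegativity of $g$ therefore yield
$$\mathrm{KL}(\prob_\tau\,\|\,\prob_\sigma)\le\frac{2\delta^2}{\varepsilon}\,\CV(T)\le\frac{2\delta^2}{\varepsilon}\,pT^c\le128\,(p/\varepsilon)^3\,T^{2a+c-2}\le\frac18,$$
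where $\CV(T)$ refers to the full run with cost $\delta\theta^\tau$. The guarantee of the learner applies to that run, because $\delta\theta^\tau$ is a valid cost vector whether or not $\tau$ satisfies $\varphi$.

By Pinsker's inequality, $|\prob_\tau(E)-\prob_\sigma(E)|\le1/4$. Together with (\ref{planted}), this gives $\prob_\tau(E)\ge1/2$. Hence 3-SAT is in $\RP$, and $\NP=\RP$.

\end{appendices}

\begin{thebibliography}{99}

\bibitem{KV05}
A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' {\em Journal of Computer and System Sciences}, vol.~71, no.~3, 2005.

\bibitem{AK04}
B.~Awerbuch and R.~Kleinberg, ``Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches,'' in {\em STOC}, 2004.

\bibitem{MB04}
H.~B. McMahan and A.~Blum, ``Online geometric optimization in the bandit setting against an adaptive adversary,'' in {\em COLT}, 2004.

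\bibitem{HK16}
E.~Hazan and Z.~Karnin, ``Volumetric spanners: An efficient exploration basis for learning,'' {\em Journal of Machine Learning Research}, vol.~17, 2016.

\bibitem{KKL09}
S.~M. Kakade, A.~T. Kalai, and K.~Ligett, ``Playing games with approximation algorithms,'' {\em SIAM Journal on Computing}, vol.~39, no.~3, 2009.

\bibitem{RVWD13}
D.~M. Roijers, P.~Vamplew, S.~Whiteson, and R.~Dazeley, ``A survey of multi-objective sequential decision-making,'' {\em Journal of Artificial Intelligence Research}, vol.~48, 2013.

\bibitem{RV14}
D.~Russo and B.~Van~Roy, ``Learning to optimize via posterior sampling,'' {\em Mathematics of Operations Research}, vol.~39, no.~4, 2014.

\bibitem{DHK08}
V.~Dani, T.~P. Hayes, and S.~M. Kakade, ``Stochastic linear optimization under bandit feedback,'' in {\em COLT}, 2008.

\bibitem{APS11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in {\em Advances in Neural Information Processing Systems}, 2011.

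\bibitem{Zin03}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in {\em ICML}, 2003.

\bibitem{BCK12}
S.~Bubeck, N.~Cesa-Bianchi, and S.~M. Kakade, ``Towards minimax policies for online linear optimization with bandit feedback,'' in {\em COLT}, 2012.

\bibitem{Gar17}
D.~Garber, ``Efficient online linear optimization with approximation algorithms,'' in {\em Advances in Neural Information Processing Systems}, 2017.

\bibitem{HHLL18}
E.~Hazan, W.~Hu, Y.~Li, and Z.~Li, ``Online improper learning with an approximation oracle,'' in {\em Advances in Neural Information Processing Systems}, 2018.

\bibitem{KLP16}
S.~Kale, C.~Lee, and D.~P\'al, ``Hardness of online sleeping combinatorial optimization problems,'' in {\em Advances in Neural Information Processing Systems}, 2016.

\bibitem{OS24}
T.~Oki and S.~Sakaue, ``No-regret M$^\natural$-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting,'' {\em arXiv preprint arXiv:2405.12439}, 2024.

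\bibitem{BPDS25}
N.~Brukhim, A.~Pacchiano, M.~Dud\'ik, and R.~Schapire, ``On the hardness of bandit learning,'' in {\em COLT}, 2025.

\bibitem{KP26}
V.~Kosoy and V.~Pathak, ``On the computational tractability of robust bandits,'' {\em arXiv preprint arXiv:2610.08740}, 2026.

\bibitem{MJY12}
M.~Mahdavi, R.~Jin, and T.~Yang, ``Trading regret for efficiency: Online convex optimization with long term constraints,'' {\em Journal of Machine Learning Research}, vol.~13, 2012.

\bibitem{LLR80}
E.~L. Lawler, J.~K. Lenstra, and A.~H.~G. Rinnooy~Kan, ``Generating all maximal independent sets: NP-hardness and polynomial-time algorithms,'' {\em SIAM Journal on Computing}, vol.~9, no.~3, 1980.

\bibitem{KBBEG08}
L.~Khachiyan, E.~Boros, K.~Borys, K.~Elbassioni, and V.~Gurvich, ``Generating all vertices of a polyhedron is hard,'' {\em Discrete \& Computational Geometry}, vol.~39, 2008.

\bibitem{BEGT11}
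E.~Boros, K.~Elbassioni, V.~Gurvich, and H.~R. Tiwary, ``The negative cycles polyhedron and hardness of checking some polyhedral properties,'' {\em Annals of Operations Research}, vol.~188, 2011.

\bibitem{AHR12}
J.~Abernethy, E.~Hazan, and A.~Rakhlin, ``Interior-point methods for full-information and bandit online learning,'' {\em IEEE Transactions on Information Theory}, vol.~58, no.~7, 2012.

\bibitem{CLS05}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz, ``Minimizing regret with label efficient prediction,'' {\em IEEE Transactions on Information Theory}, vol.~51, no.~6, 2005.

\bibitem{CHKX06}
J.~Chen, X.~Huang, I.~A. Kanj, and G.~Xia, ``Strong computational lower bounds via parameterized complexity,'' {\em Journal of Computer and System Sciences}, vol.~72, no.~8, 2006.

\end{thebibliography}

\end{document}
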